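\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[breaklinks,colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}

\begin{document}

\title{The Volterra kernel and partial fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Gonon, Grigoryeva, and Ortega that the Volterra reservoir kernel is universal. The recursion used to compute the kernel, combined with one partial fraction decomposition, shows that the closed span of its sections contains the exponential of every linear function of finitely many inputs. The Stone--Weierstrass theorem then applies directly. The argument needs no expansion of the kernel in features, no duality, and no criterion for kernel universality. It covers every input dimension, the whole range of parameters, and every compact set of admissible input sequences.
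\end{abstract}

\begin{IEEEkeywords}
Reservoir computing, fading memory property, Volterra reservoir kernel, universal kernel, partial fractions.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{K}{ernel} methods produce estimators that are linear combinations of {\bfi kernel sections}, the functions obtained by freezing one argument of a kernel at a point called the center. What such a method can learn therefore depends on the closed span of the sections. When that span contains every continuous function on each compact set, the kernel is called {\bfi universal}~\cite{steinwart,mxz}.

In {\bfi reservoir computing}, the inputs are left-infinite sequences and the natural targets are the functionals with the {\bfi fading memory property}~\cite{boydchua}. A state-space system yields a kernel on such sequences, namely the inner product of the states to which they drive it~\cite{canonical}. Gonon, Grigoryeva, and Ortega~\cite{ggo} applied this construction to a system that realizes Volterra series. Their {\bfi Volterra reservoir kernel}, later used in~\cite{ngrc}, can be evaluated by a scalar recursion, and their main theorem~\cite[Theorem~II.5]{ggo} says that it is universal. In their work the recursion serves for computation, while universality is derived from the infinite-dimensional feature map. {\it We show that universality follows from the recursion in a few lines.}

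\subsection{The Results}

Let $V$ be the uniform closure of the span of the sections. One section is a nonzero constant, so $1\in V$. The rest of the proof has two steps.

\smallskip
\noindent{\bf (i)} By the recursion, $V$ is preserved when a function is delayed by one time step and divided by $1-u/k$, where $u$ is a linear function of the newest input and $k$ is large.

\smallskip
\noindent{\bf (ii)} The product $\prod_{k=n+1}^{2n}(1-u/k)^{-1}$ is a linear combination of its own factors, and it tends to $2^u$. So $V$ is also preserved when a function is delayed and multiplied by $2^u$.

\smallskip
\noindent Starting from $1$, these operations produce the exponentials of all linear functions of finitely many inputs. Those exponentials span an algebra that separates points. The statements are in Section~\ref{sec:main}, an example is in Section~\ref{sec:example}, and the complete proofs are in the Appendix. No result of~\cite{ggo} is assumed.

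The only earlier proof for this kernel that we know is the original one~\cite[Appendix~E]{ggo}, which is written out for scalar inputs. It expands the state in an orthonormal basis of a double tensor algebra, indexed by multi-indices of arbitrary length, and applies the Stone--Weierstrass theorem to the coefficients. This gives density of the features. To pass to the sections it invokes a theorem of Micchelli, Xu, and Zhang~\cite[Theorem~7]{mxz}, which rests on duality with measures. Steinwart's criterion~\cite{steinwart} could replace that theorem, but it needs the expansion as well. One could also combine the universality of $(1-\langle\cdot,\cdot\rangle)^{-1}$, proved by such an expansion in~\cite{steinwart}, with results on tensor products~\cite{szabo} and sums of kernels. A different recurrent kernel is handled through tensor products and sums in~\cite[Proposition~3]{hamzi}. The present proof removes both the expansion and the passage from features to sections, because every function in it is constructed as a limit of combinations of sections.

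The individual tools are classical. Applying Stone--Weierstrass to exponentials is a standard device for ridge functions~\cite{diaconis}, and its use for fading memory systems goes back to~\cite{boydchua}. Generating new functions from small inner weights is familiar for neural networks~\cite{leshno}. Rational approximants of the exponential with distinct real poles are split into partial fractions in time-stepping schemes~\cite{voss}. The projection that takes us to compact subsets is the usual one for restricting a reproducing kernel~\cite{aronszajn}. Our contribution is to combine these tools with the recursion of~\cite{ggo}.

\subsection{Notation and setup}

\noindent{\bf Inputs and fading memory.} Throughout, we fix an integer $d\geq1$ and, exactly as in~\cite{ggo}, positive numbers $M,\tau,\lambda$ with
\begin{equation*}
\tau^2M^2<1,\qquad \rho:=\frac{\lambda^2}{1-\tau^2M^2}<1.
\end{equation*}
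Let $K_M$ be the set of sequences $\bz=(\ldots,\bz_{-1},\bz_0)$ in $\R^d$ whose entries have Euclidean norm at most $M$. It is compact and metrizable in the product topology, and the fading memory functionals are the continuous functions on it. The {\bfi delay} $T:K_M\to K_M$ is the continuous map $(T\bz)_t=\bz_{t-1}$.

\medskip
\noindent{\bf Uniform approximation.} For a nonempty compact Hausdorff space $C$, let $C^0(C)$ be the space of continuous real functions with the supremum norm. The only approximation result we use is the Stone--Weierstrass theorem~\cite{stone}: {\it a subalgebra of $C^0(C)$ that contains the constants and separates points is dense.}

\section{The sections of the Volterra kernel}
\label{sec:main}

\subsection{The kernel and its recursion}

We recall the definition from~\cite{ggo}. With Hilbert direct sums and Hilbert tensor products, set
\begin{equation*}
E=\bigoplus_{i\geq0}(\R^d)^{\otimes i},\qquad
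\mathcal{X}=\bigoplus_{k\geq0}E^{\otimes k}.
\end{equation*}
For $\ba\in\R^d$ with $\|\ba\|\leq M$, write $\widetilde{\ba}=\sum_{i\geq0}\tau^i\ba^{\otimes i}\in E$. The {\bfi Volterra reservoir} with input $\bz\in K_M$ is the equation
\begin{equation}
\label{eq:state}
\bx_t=\lambda\,\bx_{t-1}\otimes\widetilde{\bz}_t+1,\qquad t\leq0,
\end{equation}
for states $\bx_t\in\mathcal{X}$, where $1\in E^{\otimes0}=\R$. Its functional is $H(\bz):=\bx_0$. Its kernel, denoted $K^{\rm Volt}$ in~\cite{ggo}, and the sections of that kernel are
\begin{equation*}
K(\bw,\bz):=\langle H(\bw),H(\bz)\rangle,\qquad K_{\bw}:=K(\bw,\cdot).
\end{equation*}
The following facts are due to~\cite{ggo}. Appendix~\ref{app:recursion} verifies them from the definition.

\begin{proposition}[The kernel recursion]
\label{prop:recursion}
Equation~\eqref{eq:state} has exactly one solution for each $\bz\in K_M$. The kernel $K$ is continuous, the section $K_{\bo}$ is the constant $1/(1-\lambda^2)$, and
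\begin{equation}
\label{eq:recursion}
K(\bw,\bz)=1+\frac{\lambda^2K(T\bw,T\bz)}{1-\tau^2\langle\bw_0,\bz_0\rangle},
\quad \bw,\bz\in K_M.
\end{equation}
\end{proposition}

\subsection{The sections span a dense subspace}

For a nonempty compact set $C\subset K_M$, the {\bfi space of kernel sections} $V(C)$ is the closure in $C^0(C)$ of the span of the restrictions $K_{\bw}|_C$ with $\bw\in C$.

\begin{theorem}[Universality, \cite{ggo}]
\label{thm:main}
The Volterra reservoir kernel satisfies
\begin{equation}
\label{eq:main}
V(K_M)=C^0(K_M).
\end{equation}
More generally, $V(C)=C^0(C)$ for every nonempty compact set $C\subset K_M$.
\end{theorem}

Equality~\eqref{eq:main} is the one stated in~\cite[Theorem~II.5]{ggo}, and the second assertion is universality as defined in~\cite[Appendix~A]{ggo}. Both are proved in Appendix~\ref{app:main}. The proof of~\eqref{eq:main} uses only the scalar properties in Proposition~\ref{prop:recursion}, so neither the state space nor the positive semidefiniteness of $K$ enters it.

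\begin{remark}[Filters]
A causal, time-invariant fading memory filter $U$ on $K_M$ with outputs in $\R^m$ has the form $U(\bz)_t=h(T^{|t|}\bz)$, where $h:K_M\to\R^m$ is continuous. Applying~\eqref{eq:main} to the components of $h$ approximates $U$ uniformly in both $\bz$ and $t$.
\end{remark}

\begin{remark}[Small, finitely supported centers suffice]
\label{rem:centers}
Let $0<\delta\leq M$, and let $D$ consist of the sequences with finitely many nonzero entries, each of norm at most $\delta$. The sections centered in $D$ already span a dense subspace of $C^0(K_M)$. Indeed, the proof of~\eqref{eq:main} requires only that the set of centers contain $\bo$ and be stable under appending a sufficiently small vector. It therefore applies unchanged to $D$.
\end{remark}

\section{An explicit illustration}
\label{sec:example}

The approximants in the proof can be written down. Let $u=\langle\ba,\bz_0\rangle$ with $\|\ba\|\leq3\tau^2M$, and let $\bw^{(k)}=(\ldots,\bo,\bo,\ba/(\tau^2k))$ for $k=3,4$. For $n=2$, the approximant of $2^u$ is
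\begin{multline*}
\frac{1}{(1-u/3)(1-u/4)}=\frac{4}{1-u/3}-\frac{3}{1-u/4}\\
=\frac{1-\lambda^2}{\lambda^2}
\Bigl(4K_{\bw^{(3)}}-3K_{\bw^{(4)}}-(1-\lambda^2)K_{\bo}\Bigr)(\bz).
\end{multline*}
In general, $n+1$ sections approximate $2^u$ with error $O(1/n)$. The coefficients alternate in sign and grow exponentially with $n$, so we do not propose this construction as a numerical method.

\section{Conclusions}

The recursion that makes the Volterra reservoir kernel computable also makes it universal. Appending a small vector to a center introduces a simple fraction in the newest input, and linear combinations of these fractions approach exponentials. The argument is the same in every dimension, and it shows in addition that small, finitely supported centers are enough.

\appendix

\subsection{Proof of Proposition~\ref{prop:recursion}}
\label{app:recursion}

\noindent Read~\eqref{eq:state} degree by degree. It holds if and only if, for all $t$, the component of $\bx_t$ in $E^{\otimes0}$ is $1$ and its component in $E^{\otimes k}$, $k\geq1$, is $\lambda^k\,\widetilde{\bz}_{t-k+1}\otimes\cdots\otimes\widetilde{\bz}_t$. The geometric series gives $\langle\widetilde{\ba},\widetilde{\bb}\rangle=(1-\tau^2\langle\ba,\bb\rangle)^{-1}$, so the $k$th component has squared norm at most $\rho^k$. These components therefore define an element of $\mathcal{X}$, and
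\begin{equation*}
K(\bw,\bz)=1+\sum_{k=1}^{\infty}\,\prod_{j=0}^{k-1}
\frac{\lambda^2}{1-\tau^2\langle\bw_{-j},\bz_{-j}\rangle}.
\end{equation*}
The $k$th term is continuous and bounded by $\rho^k$, so $K$ is continuous. Setting $\bw=\bo$ gives $K_{\bo}=1/(1-\lambda^2)$, and taking out the factor $j=0$ gives~\eqref{eq:recursion}. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\noindent Write $V=V(K_M)$, and note that $1=(1-\lambda^2)K_{\bo}\in V$. For $\ba\in\R^d$, define a bounded linear operator on $C^0(K_M)$ by
\begin{equation*}
(S_{\ba}f)(\bz)=2^{\langle\ba,\bz_0\rangle}f(T\bz).
\end{equation*}
We claim that $S_{\ba}V\subset V$. By linearity and continuity, it suffices to show that $S_{\ba}K_{\bw}\in V$ for each $\bw\in K_M$.

Put $u=\langle\ba,\bz_0\rangle$, a bounded function of $\bz$. For all large $k$, the sequence $\bw^{(k)}=(\ldots,\bw_{-1},\bw_0,\ba/(\tau^2k))$ lies in $K_M$. Since $T\bw^{(k)}=\bw$, the recursion~\eqref{eq:recursion} gives
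\begin{equation}
\label{eq:fraction}
\frac{K_{\bw}\circ T}{1-u/k}=\frac{K_{\bw^{(k)}}-1}{\lambda^2}\in V.
\end{equation}
The rational function
\begin{equation*}
r_n(s)=\prod_{k=n+1}^{2n}\frac{1}{1-s/k}
\end{equation*}
has simple poles and vanishes at infinity. By partial fractions, it is a linear combination of its factors. Hence~\eqref{eq:fraction} shows that $r_n(u)\,(K_{\bw}\circ T)\in V$ for all large $n$. Since $|\log(1-x)+x|\leq x^2$ for $|x|\leq1/2$, we have, uniformly on $K_M$,
\begin{equation*}
\log r_n(u)=u\sum_{k=n+1}^{2n}\frac1k+O\Bigl(\frac1n\Bigr)\longrightarrow u\log2.
\end{equation*}
As $V$ is closed, it contains $2^u\,(K_{\bw}\circ T)=S_{\ba}K_{\bw}$, which proves the claim.

It follows that, for all $N\geq0$ and $\ba_0,\ldots,\ba_N\in\R^d$, the space $V$ contains the function
\begin{equation}
\label{eq:exponentials}
(S_{\ba_0}\cdots S_{\ba_N}1)(\bz)
=2^{\langle\ba_0,\bz_0\rangle+\cdots+\langle\ba_N,\bz_{-N}\rangle}.
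\end{equation}
These functions include $1$, are closed under multiplication, and separate the points of $K_M$. Their span is dense by the Stone--Weierstrass theorem, which proves~\eqref{eq:main}.

\medskip
\noindent{\bf Compact subsets.} Let $P$ be the orthogonal projection of $\mathcal{X}$ onto the closed span of $H(C)$. For $\bw\in K_M$ and $\bz\in C$ we have $K_{\bw}(\bz)=\langle PH(\bw),H(\bz)\rangle$. The vector $PH(\bw)$ is a limit of finite sums $\sum_i\alpha_iH(\bc_i)$ with $\bc_i\in C$. Since $\|H(\bz)\|^2=K(\bz,\bz)$ is bounded, the Cauchy--Schwarz inequality shows that the corresponding sums $\sum_i\alpha_iK_{\bc_i}$ converge to $K_{\bw}$ uniformly on $C$. Thus $V(C)$ contains the restriction of every element of $V$, including the functions~\eqref{eq:exponentials}. The Stone--Weierstrass theorem on $C$ gives $V(C)=C^0(C)$. \quad$\blacksquare$

\end{document}
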